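\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rest}[2]{#1{\restriction}_{#2}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PS}{\mathbb{P}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\textbf{Independence of ensembles and van Lambalgen's Theorem\\[1.5mm]
on arbitrary discrete probability spaces}}

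\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
An ensemble for a discrete probability space $P$ is a sequence of outcomes that is Martin-L\"of random for the Bernoulli measure of $P$. Tadaki proved that, for partial recursive random variables on a computable $P$, three notions agree: probabilistic independence, independence of the induced ensembles, and independence in the sense of van Lambalgen's Theorem. We show that the computability of $P$ can be dropped, and we determine exactly how far the recursiveness of the random variables can be relaxed. If the last two notions are required along some ensemble, the equivalence needs no effectivity assumption. Each of them holds along every ensemble if and only if the random variables are independent and their joint variable satisfies an explicit complexity condition, which we call $P$-triviality. The same condition characterizes the random variables that send all ensembles to ensembles. For computable $P$, it means that the variable is computable from a $K$-trivial set on the support of $P$. We also determine the probability spaces for which Tadaki's generalization of van Lambalgen's Theorem holds. In particular, when the second of two spaces is computable and is not a point mass, its unrelativized form holds if and only if a $K$-trivial set computes the first space.
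\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}: algorithmic randomness, ensemble, discrete probability space, noncomputable measure, independence, van Lambalgen's Theorem, $K$-triviality
\end{quotation}

\tableofcontents

\section{Introduction}

Consider an experiment with countably many outcomes, in which the outcome $a$ has probability $P(a)$. Tadaki~\cite{T16,T19} models the record of its infinite repetition by an \emph{ensemble} for $P$, that is, by a sequence which passes all Martin-L\"of tests for the Bernoulli measure of $P$. The space $P$ may be noncomputable, and the tests have no access to it.

Let $X_1,\dots,X_n$ be random variables. Applying $X_k$ to each letter of an ensemble $\alpha$ gives a sequence $X_k(\alpha)$. Independence can now be expressed in three ways.
\begin{itemize}
\item[(I1)] The random variables $X_1,\dots,X_n$ are independent on $P$.
\item[(I2)] The sequences $X_1(\alpha),\dots,X_n(\alpha)$, read in parallel, form an ensemble for the product of the distributions $X_1(P),\dots,X_n(P)$.
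\item[(I3)] Each $X_k(\alpha)$ is random for $X_k(P)$ relative to $X_{k+1}(\alpha),\dots,X_n(\alpha)$.
\end{itemize}
The main result of \cite{T19} (Theorems~45 and~62 there) is that these conditions are equivalent, whether (I2) and (I3) are required for some ensemble $\alpha$ or for all of them. It has two hypotheses: $P$ is computable, and every $X_k$ is partial recursive. Theorem~60 of \cite{T19} weakens the first hypothesis to the computability of $X_1(P),\dots,X_{n-1}(P)$. The conditions (I1)--(I3) make sense without any of these hypotheses.

\begin{quote}
\textbf{Question}: Exactly which effectivity assumptions does the equivalence of the three notions of independence need?
\end{quote}

We answer this question for all discrete probability spaces and all discrete random variables.

\subsection{Historical background}

Martin-L\"of~\cite{M66} introduced his notion of randomness in 1966. Van Lambalgen~\cite{vL87} proved that a pair of binary sequences is random exactly when one component is random and the other is random relative to it. Tadaki extended this to two Bernoulli measures, one of which is computable, over finite alphabets~\cite{T16} and over countable alphabets~\cite[Theorem~53]{T19}. Extensions to computable joint measures that are not products are surveyed by Bauwens, Shen, and Takahashi~\cite{BST17}.

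For a noncomputable measure, randomness defined by tests without access to the measure is called \emph{Hippocratic} or \emph{blind}. Kjos-Hanssen~\cite{KH10} showed that a blindly random sequence for a biased coin computes the bias, and that it stays random when the tests are given the bias. He also remarked that his method applies to general repeated experiments. See \cite{BGHRS11,P19} for later developments. For tests with access to the measure, Day and Reimann~\cite{DR14} proved van Lambalgen's Theorem for $\mu\times\mu$ on the Cantor space. They observed that it can fail for $\mu\times\nu$, because a sequence can be coded into one of the measures.

The other source of this paper is the theory of lowness. The $K$-trivial sets are exactly the oracles that leave Martin-L\"of randomness unchanged, and also exactly those that leave prefix-free complexity unchanged up to a constant (Nies~\cite{N05}, partly with Hirschfeldt). Kjos-Hanssen, Miller, and Solomon~\cite{KMS12} proved that the two corresponding ways of comparing oracles coincide. Melnikov and Nies~\cite{MN13} defined $K$-triviality for points of computable metric spaces. The closest precedent that we know for our result on noncomputable random variables is due to Kuyper and Miller~\cite{KM17}: symmetric difference with a set $A$ preserves Martin-L\"of randomness exactly when $A$ is $K$-trivial. Their maps are bijections which preserve the fair-coin measure. A random variable instead acts in the same way at every position, may lose information, and may produce a noncomputable distribution.

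\subsection{Contribution of the paper}

We call a random variable $X$ \emph{$P$-trivial} if, roughly, an approximation of $X$ with error probability below $2^{-j}$ is as easy to describe from samples of $P$ as the number $j$ is from samples of $X(P)$. Definition~\ref{def-trivial} makes this precise. Our main result, Theorem~\ref{main}, states the following for arbitrary $P$ and arbitrary $X_1,\dots,X_n$.
\begin{itemize}
\item[(a)] Each of (I2) and (I3) holds for \emph{some} ensemble if and only if (I1) holds.
\item[(b)] Each of (I2) and (I3) holds for \emph{every} ensemble if and only if (I1) holds and $X_1\times\dots\times X_n$ is $P$-trivial.
\end{itemize}
Partial recursive random variables are $P$-trivial for every $P$. Hence Tadaki's equivalence holds on all discrete probability spaces (Corollary~\ref{cor-rec}). For computable $P$, the $P$-trivial variables are exactly those computable from a $K$-trivial set on the support of $P$ (Theorem~\ref{computable-case}). On a suitable noncomputable $P$ of full support, they occur in every Turing degree (Proposition~\ref{example}).

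The main step is Theorem~\ref{closure}: a random variable sends all ensembles for $P$ to ensembles if and only if it is $P$-trivial. To prove necessity we use tests in which one block of observations is the address of another block. Different random variables then give almost independent events, and a second moment estimate limits the number of variables that can preserve randomness.

We also settle the range of validity of Tadaki's generalization of van Lambalgen's Theorem. Its ``only if'' part and a symmetric form of the full statement hold for all discrete probability spaces (Theorem~\ref{symmetric}). This follows by combining the method of \cite{KH10} with the usual proof, and together with a frequency argument it would suffice for Corollary~\ref{cor-rec}. For the ``if'' part we give a necessary and sufficient condition (Theorem~\ref{one-sided}). Two consequences concern a pair $P_1,P_2$ with no further oracle (Corollary~\ref{cor-pairs}). If $P_2$ is computable and is not a point mass, the ``if'' part holds exactly when a $K$-trivial set computes $P_1$. It holds for all $P_2$ exactly when $P_1$ is computable.

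\subsection{Organization of the paper}

Section~\ref{sec-prelim} fixes notation and recalls known facts. Section~\ref{sec-oracle} explains how a discrete probability space is used as an oracle. Section~\ref{sec-closure} characterizes the random variables that preserve ensembles, and Section~\ref{sec-vL} treats van Lambalgen's Theorem. The main theorem is proved in Section~\ref{sec-main}. Section~\ref{sec-concl} contains final remarks.

\section{Preliminaries}\label{sec-prelim}

\subsection{Basic notation and definitions}

Let $\N^*$ and $\N^\infty$ be the sets of finite strings and infinite sequences over $\N$. For $\alpha=\alpha(1)\alpha(2)\dots$, the prefix of length $L$ is $\rest{\alpha}{L}$. The cylinder of all sequences extending a string $\sigma$ is $[\sigma]$. Finite objects are identified with natural numbers by computable codings. In particular, $\N^n$ is identified with $\N$. For nonnegative functions, $f=O(g)$ means that $f\le Cg$ for some constant $C$.

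Let $\PS$ be the set of all functions $P\colon\N\to[0,1]$ with $\sum_aP(a)=1$. Its elements are the \emph{discrete probability spaces}. We put $\supp P=\{a\mid P(a)>0\}$, and call $P$ \emph{degenerate} if $\supp P$ is a singleton. For a string $\sigma$ let $P(\sigma)=\prod_iP(\sigma(i))$. The Bernoulli measure $\lambda_P$ on $\N^\infty$ is given by $\lambda_P([\sigma])=P(\sigma)$.

A \emph{random variable} is any function $X\colon\N\to\N$. Its distribution $X(P)\in\PS$ is $b\mapsto P(X=b)$, and $X(\alpha)$ is the sequence $X(\alpha(1))X(\alpha(2))\dots$. We write $P_1\times\dots\times P_n$ for the product distribution, $X_1\times\dots\times X_n$ for the variable $a\mapsto(X_1(a),\dots,X_n(a))$, and $\alpha_1\times\dots\times\alpha_n$ for the sequence $i\mapsto(\alpha_1(i),\dots,\alpha_n(i))$. Thus $X_1,\dots,X_n$ are independent on $P$ exactly when
\[
(X_1\times\dots\times X_n)(P)=X_1(P)\times\dots\times X_n(P).
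\]

In \cite{T16,T19} the sample space is a finite or recursively enumerable (r.e.) set $\Omega$. We regard $\Omega$ as a subset of $\N$ and extend $P$ by zero. This does not change the ensembles, since an r.e.\ set of strings stays r.e.\ when intersected with $\Omega^*$. So our setting includes both of Tadaki's.

\subsection{Computability}

The basic open sets of $\N$ are the singletons, and those of $\N^\infty$ are the cylinders. The basic open sets of $\PS$ are the \emph{boxes}, each defined by finitely many constraints $p<R(a)<q$ on $R\in\PS$, with $p,q\in\Q$. In a finite product of these spaces, a set is \emph{effectively open} if it is an r.e.\ union of basic sets, and \emph{effectively closed} if its complement is effectively open. It is \emph{decidable} if it is both. A function $f$ into $[0,\infty]$ is \emph{lower semicomputable} (\emph{lsc}) if the sets $\{f>r\}$ are effectively open uniformly in $r\in\Q$.

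An \emph{oracle} is a finite, possibly empty, list of sequences. If $z$ is a finite list of sequences and discrete probability spaces, a function is \emph{lsc in $z$} if it has the form $f(z,\cdot)$ with $f$ lsc. Sets r.e.\ in $z$ are defined in the same way. We use two elementary facts.

First, let $t$ be lsc on $\N^\infty$. Let $t_s(\gamma)$ be the largest $r\ge0$ for which the first $s$ steps of the enumeration show that $t>r$ on $[\sigma]$ for some prefix $\sigma$ of $\rest{\gamma}{s}$, or $0$ if there is none. These \emph{step approximations} increase to $t$. Putting $t_{-1}=0$ and $w(\rest{\gamma}{s})=t_s(\gamma)-t_{s-1}(\gamma)$, we obtain a computable $w\colon\N^*\to\Q_{\ge0}$ with
\begin{equation}\label{decomp}
t(\gamma)=\sum_{L\ge0}w(\rest{\gamma}{L}),\qquad \int t\,d\lambda_P=\sum_\sigma w(\sigma)P(\sigma).
\end{equation}
The construction works uniformly relative to an oracle.

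Second, if $t(x,\gamma)$ is lsc, then so is $(x,R)\mapsto\int t(x,\gamma)\,d\lambda_R(\gamma)$. Indeed, the integral of a finite maximum of functions $r\one_{[\sigma]}$ is a rational polynomial in finitely many values $R(a)$, and monotone convergence applies. Consequently, uniformly in $R$, the $\lambda_R$-measure of an effectively closed set can be approximated from above, and $R(A)$ can be computed for recursive $A\subset\N$.

We call $S$ a \emph{factor} of $R$ if $S=g(R)$ for a total recursive $g$. In this case everything lsc in $S$ is lsc in $R$. In particular, being lsc in $P_1\times\dots\times P_n$ is the same as being lsc in $P_1,\dots,P_n$.

A \emph{name} of $P$ is a function $\rho\colon\N^2\to\Q$ with $\abs{\rho(a,j)-P(a)}\le2^{-j}$ for all $a,j$. An oracle \emph{computes} $P$ if it computes a name of $P$, and $P$ is \emph{computable} if it has a computable name. A function lsc in $P$ can be approximated from below by one algorithm that works with every name of $P$.

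\subsection{Martin-L\"of \texorpdfstring{$P$}{P}-randomness}

A \emph{$P$-test} is a measurable function $t\colon\N^\infty\to[0,\infty]$ with $\int t\,d\lambda_P<\infty$.

\begin{definition}[Randomness and ensembles]
Let $z$ be a finite list of sequences and discrete probability spaces. A sequence $\alpha$ is \emph{$P$-random relative to $z$} if $t(\alpha)<\infty$ for every $P$-test $t$ that is lsc in $z$. If this holds for the empty list, $\alpha$ is an \emph{ensemble} for $P$.
\end{definition}

When $z$ consists of sequences, this is the notion used in \cite{T19}; see Theorems~25 and~50 there. To pass from a Martin-L\"of test to an lsc $P$-test, add the indicator functions of its levels. In the other direction, take the sets $\{t>C2^n\}$ with an integer $C>\int t\,d\lambda_P$.

Only countably many functions are lsc in $z$, so $\lambda_P$-almost every sequence is $P$-random relative to $z$. By \cite[Theorems~31 and~32]{T19}, an ensemble for $P$ contains only letters of $\supp P$, and it obeys the \emph{law of large numbers}: each letter $a$ has limiting frequency $P(a)$. In particular, the values of a random variable outside $\supp P$ never matter.

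\begin{definition}[Independent tuples and chains]\label{def-chain}
Let $P_1,\dots,P_n\in\PS$, and let $\beta$ be an oracle. A tuple $(\alpha_1,\dots,\alpha_n)$ of sequences is
\begin{enumerate}
\item \emph{independent} for $(P_1,\dots,P_n)$ relative to $\beta$ if $\alpha_1\times\dots\times\alpha_n$ is $P_1\times\dots\times P_n$-random relative to $\beta$;
\item a \emph{chain} for $(P_1,\dots,P_n)$ relative to $\beta$ if, for each $k=1,\dots,n$, the sequence $\alpha_k$ is $P_k$-random relative to $\alpha_{k+1},\dots,\alpha_n,\beta$.
\end{enumerate}
We omit $\beta$ when it is empty.
\end{definition}

\subsection{Program-size complexity and \texorpdfstring{$K$}{K}-triviality}

See \cite{N09} for the material in this subsection. Let $\m^\gamma(x)$ be the universal discrete semimeasure relative to $\gamma$, obtained by mixing all lsc functions of $(\gamma,x)$ after stopping each approximation before its sum over $x$ exceeds $1$. It is lsc in the pair $(\gamma,x)$, satisfies $\sum_x\m^\gamma(x)\le1$, and has the following property.
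\begin{itemize}
\item[(U)] For every lsc function $f(\gamma,x)$ and every real $M$ there is $C$ such that $f(\gamma,\cdot)\le C\m^\gamma$ for all $\gamma$ with $\sum_xf(\gamma,x)\le M$.
\end{itemize}
Without an oracle we write $\m$. By the coding theorem, $-\log_2\m^\gamma$ equals the prefix-free complexity $K^\gamma$ up to an additive constant.

We identify a set $A\subset\N$ with its characteristic sequence. It is \emph{$K$-trivial} if $K(\rest{A}{L})\le K(L)+O(1)$.

\begin{theorem}[Nies and Hirschfeldt; see \cite{N05}]\label{Nies}
A set $A$ is $K$-trivial if and only if $\m^A=O(\m)$.
\end{theorem}

We also use the Levin--Schnorr theorem: a set $Z$ that is Martin-L\"of random for the fair coin relative to $B$ satisfies $K^B(\rest{Z}{L})\ge L-O(1)$.

\section{Discrete probability spaces as oracles}\label{sec-oracle}

For $\gamma\in\N^\infty$ let $\widehat P^\gamma_j(a)$ be the relative frequency of $a$ in $\rest{\gamma}{8^j}$. Let $\norm{\cdot}$ be the supremum norm. Given $P\in\PS$, put
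\[
\mathcal B_j=\{\gamma\mid\norm{\widehat P^\gamma_j-P}>2^{-j}\}.
\]
The expectation of $\sum_a(\widehat P^\gamma_j(a)-P(a))^2$ is $8^{-j}\sum_aP(a)(1-P(a))\le8^{-j}$. Markov's inequality gives
\begin{equation}\label{cheb}
\lambda_P(\mathcal B_j)\le2^{-j}.
\end{equation}
The next lemma adapts the argument of Kjos-Hanssen~\cite{KH10} to countable alphabets.

\begin{lemma}\label{informed}
Let $\beta$ be an oracle, and let $\alpha$ be $P$-random relative to $\beta$. Then $\alpha$ computes $P$, and $\alpha$ is $P$-random relative to $P,\beta$.
\end{lemma}

\begin{proof}
The sets $\mathcal D_j=\{\gamma\mid\norm{\widehat P^\gamma_j-\widehat P^\gamma_{j+1}}>2^{1-j}\}$ are uniformly decidable, and $\mathcal D_j\subset\mathcal B_j\cup\mathcal B_{j+1}$. So $\sum_j\one_{\mathcal D_j}$ is an lsc $P$-test, and $\alpha\notin\mathcal D_j$ for all large $j$. With the law of large numbers, this gives $\norm{\widehat P^\alpha_j-P}\le2^{2-j}$ for all large $j$. Thus $\alpha$ computes $P$.

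Now let $t(R,\gamma)$ be lsc in $\beta$, with $\int t(P,\gamma)\,d\lambda_P(\gamma)\le1$, and suppose that $t(P,\alpha)=\infty$. Using $\beta$, enumerate the set $\{t>2^n\}$ as a union of sets $U\times[\sigma]$, where $U$ is a box. Put $\gamma$ into $\mathcal V_n$ if, for one of these sets and some $j\ge n$, we have $\gamma\in[\sigma]$ and
\[
p+2^{-j}<\widehat P^\gamma_j(a)<q-2^{-j}
\]
for every constraint $p<R(a)<q$ of $U$. The sets $\mathcal V_n$ are uniformly effectively open relative to $\beta$.

If $\gamma$ enters $\mathcal V_n$ through $U$ and $j$, and $\gamma\notin\mathcal B_j$, then $P\in U$ and so $t(P,\gamma)>2^n$. Hence $\lambda_P(\mathcal V_n)\le2^{-n}+2^{1-n}$ by \eqref{cheb}. By the law of large numbers, $\alpha\in\mathcal V_n$ for every $n$. So $\sum_n\one_{\mathcal V_n}$ is a $P$-test, lsc in $\beta$, which is infinite at $\alpha$. This is a contradiction.
\end{proof}

A sequence of reals need not have a name of least Turing degree~\cite{Mi04}. We therefore measure complexity relative to $P$ by averaging over samples.

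\begin{definition}[A priori probability relative to $P$]
For $P\in\PS$ let $\m_P(x)=\int\m^\gamma(x)\,d\lambda_P(\gamma)$.
\end{definition}

The function $\m_P$ is lsc in $P$, and $\sum_x\m_P(x)\le1$.

\begin{lemma}\label{universal}
Let $P\in\PS$.
\begin{enumerate}
\item Suppose that one algorithm, given any name $\rho$ of $P$, approximates from below a nonnegative function $f^\rho$ on $\N$, and that $\sup_\rho\sum_xf^\rho(x)<\infty$. Then there is $C$ such that, for every $v\colon\N\to[0,\infty)$,
\[
\inf_\rho\sum_xv(x)f^\rho(x)\le C\sum_xv(x)\m_P(x).
\]
\item Every summable function that is lsc in $P$ is $O(\m_P)$.
\item If an oracle $\beta$ computes $P$, then $\m_P=O(\m^\beta)$. If every name of $P$ computes $\beta$, then $\m^\beta=O(\m_P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The complement $\mathcal G$ of $\bigcup_{j\ge2}\mathcal B_j$ has measure at least $1/2$. For $\gamma\in\mathcal G$, the function $\rho_\gamma(a,j)=\widehat P^\gamma_{j+2}(a)$ is a name of $P$. Running the algorithm on $\rho_\gamma$, for arbitrary $\gamma$, defines an lsc function of $(\gamma,x)$. By (U) there is $C_0$ with $f^{\rho_\gamma}\le C_0\m^\gamma$ for all $\gamma\in\mathcal G$. Multiply by $v$, sum over $x$, and integrate over $\mathcal G$. This gives the claim with $C=2C_0$.

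(ii) Apply (i), letting $v$ range over the indicator functions of points.

(iii) The first claim follows from (U). For the second, Lemma~\ref{informed} shows that almost every $\gamma$ computes $\beta$. So one oracle machine does this on a set of positive measure. By (U), there is a single constant $C$ with $\m^\beta\le C\m^\gamma$ on that set. Integration finishes the proof.
\end{proof}

In particular $\m=O(\m_P)$. Hence $\m_P$ is positive everywhere, and
\begin{equation}\label{poly}
1/\m_P(j)=O((j+1)^2).
\end{equation}

\section{Closure of ensembles under an arbitrary random variable}\label{sec-closure}

\subsection{\texorpdfstring{$P$}{P}-trivial random variables}

We equip random variables with the pseudometric $d_P(X,X')=P(X\ne X')$. A random variable is \emph{simple} if it vanishes at all but finitely many arguments. The letter $\tau$ always denotes a simple random variable, coded as a finite object. Simple variables are dense for $d_P$. The numbers $d_P(\tau,\tau')$ and $\tau(P)(b)$ are uniformly computable from $P$.

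\begin{definition}[$P$-triviality]\label{def-trivial}
For $P\in\PS$, a random variable $X$, and $j\in\N$, let
\[
W_P(X,j)=\sum_{\tau\colon d_P(X,\tau)<2^{-j}}\m_P(j,\tau).
\]
We call $X$ \emph{$P$-trivial} if there is $c>0$ such that $W_P(X,j)\ge c\,\m_{X(P)}(j)$ for all $j$.
\end{definition}

The form of this definition is suggested by the $K$-trivial points of Melnikov and Nies~\cite{MN13}. Here we sum over the approximations, and the two sides of the inequality have different oracles.

We say that $X$ is \emph{recursive on $\supp P$} if some partial recursive function is defined and agrees with $X$ on $\supp P$. If this holds for a function partial recursive in $A$, we say that $A$ \emph{computes $X$ on $\supp P$}.

\begin{proposition}\label{rec-trivial}
For every $P\in\PS$, each random variable that is recursive on $\supp P$ is $P$-trivial.
\end{proposition}

\begin{proof}
Let $X$ be such a variable. Given a name $\rho$ of $P$ and a number $j$, find a finite subset of $\supp P$ of probability greater than $1-2^{-j}$. Let $\tau^\rho_j$ equal $X$ on this set and $0$ elsewhere. Then $d_P(X,\tau^\rho_j)<2^{-j}$. The distributions $\tau^\rho_j(P)$ yield a name of $X(P)$, so we can approximate $\m_{X(P)}$ from below.

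Put $f^\rho(j,\tau^\rho_j)=\m_{X(P)}(j)$, and let $f^\rho$ vanish elsewhere. For each $j$, apply Lemma~\ref{universal}(i) with $v$ the indicator function of $\{j\}\times\{\tau\mid d_P(X,\tau)<2^{-j}\}$.
\end{proof}

Tadaki~\cite[Theorem~42]{T19} showed that partial recursive random variables send ensembles to ensembles. The following theorem identifies all variables with this property.

\begin{theorem}[Exact closure property]\label{closure}
Let $P\in\PS$, and let $X$ be a random variable. Then $X(\alpha)$ is an ensemble for $X(P)$ for every ensemble $\alpha$ for $P$ if and only if $X$ is $P$-trivial.
\end{theorem}

The two directions are proved in the next two subsections.

\subsection{The proof of the ``only if'' part of Theorem~\ref{closure}}

If $X(P)$ is degenerate, then $X$ is constant on $\supp P$ and Proposition~\ref{rec-trivial} applies. Otherwise the ``only if'' part is the case $n=1$, $R=X(P)$ of the following theorem. We need its general form in Sections~\ref{sec-vL} and~\ref{sec-main}.

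\begin{theorem}\label{key}
Let $P,R\in\PS$, let $X=X_1\times\dots\times X_n$, and let $1\le h\le n$. Suppose that $X_h(P)$ is nondegenerate and is a factor of $R$. Suppose also that, for every ensemble $\alpha$ for $P$, the sequence $X_h(\alpha)$ is $X_h(P)$-random relative to $R$ together with the sequences $X_i(\alpha)$, $i\ne h$. Then
\[
\m_R(j)=O(W_P(X,j)).
\]
\end{theorem}

We first prove a variant of the covering arguments of Kjos-Hanssen~\cite{KH07} and of Bienvenu and Miller~\cite{BM12}.

\begin{lemma}\label{cover}
Let $\mathcal F_0,\mathcal F_1,\dots$ be arbitrary open subsets of $\N^\infty$, and suppose that each ensemble for $P$ lies in $\mathcal F_j$ for only finitely many $j$. Then there is an effectively closed set $\mathcal C$ such that $\lambda_P(\mathcal C)>0$ and $\lambda_P(\mathcal C\cap\mathcal F_j)=0$ for all large $j$.
\end{lemma}

\begin{proof}
Suppose not. Let $u_1,u_2,\dots$ list all lsc $P$-tests, and put $\mathcal C_0=\N^\infty$. Given an effectively closed $\mathcal C_{s-1}$ of positive measure, choose $j\ge s$ with $\lambda_P(\mathcal C_{s-1}\cap\mathcal F_j)>0$. Then choose a string $\sigma$ of length at least $s$ with $[\sigma]\subset\mathcal F_j$ and $\lambda_P(\mathcal C_{s-1}\cap[\sigma])>0$. For a large enough integer $M$, the effectively closed set
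\[
\mathcal C_s=\mathcal C_{s-1}\cap[\sigma]\cap\{u_s\le M\}
\]
has positive measure.

These sets are nonempty, closed, and decreasing, and their diameters tend to $0$ in the usual complete metric on $\N^\infty$. Their common point is an ensemble for $P$ which lies in infinitely many $\mathcal F_j$. This is a contradiction.
\end{proof}

Coding a summable function by independent events is an idea of Kjos-Hanssen, Miller, and Solomon~\cite{KMS12}. In the proof below the events must also distinguish $X$ from the other random variables.

\begin{proof}[Proof of Theorem~\ref{key}]
Choose $b$ such that $q=P(X_h=b)$ satisfies $0<q<1$, and choose a positive integer $s$ with $2^{-s}<q$. Let $B$ be the set of $n$-tuples whose $h$th coordinate is $b$. For a random variable $T$ put $q_T=P(T\in B)$. Thus $q_X=q$.

\medskip
\emph{Step 1: the events.}
For $j\ge0$ and $k\ge1$ let $N_{j,k}=2^{j+2}(j+2sk)$. Choose, computably, pairwise disjoint finite sets of positions
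\[
I_{j,k}\ \text{of size }N_{j,k},\qquad J_{j,k,u}\ \text{of size }k\quad(u\in\N^{N_{j,k}}).
\]
The \emph{address} of a sequence $\delta$ at $(j,k)$ is the string $u$ of its letters on $I_{j,k}$. Let $\mathcal E_{j,k}$ be the set of all $\delta$ such that $\delta(i)\in B$ for every $i\in J_{j,k,u}$, where $u$ is this address. These sets are uniformly decidable. For a random variable $T$ put
\[
\mathcal F_{j,k,T}=\{\gamma\mid T(\gamma)\in\mathcal E_{j,k}\}.
\]
This set is open, and it is uniformly decidable for simple $T$.

Events with different pairs $(j,k)$ depend on disjoint sets of positions, so they are independent. Conditioning on the letters in $I_{j,k}$ gives
\begin{align}
\lambda_P(\mathcal F_{j,k,T})&=q_T^k,\label{F-measure}\\
\lambda_P(\mathcal F_{j,k,T}\mathbin{\triangle}\mathcal F_{j,k,T'})&\le(N_{j,k}+k)\,d_P(T,T').\label{F-close}
\end{align}

Suppose that $d_P(T,T')>2^{-j-2}$ and $q_T,q_{T'}>2^{-s}$. The addresses of $T(\gamma)$ and $T'(\gamma)$ coincide with probability
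\[
(1-d_P(T,T'))^{N_{j,k}}\le2^{-j-2sk}\le2^{-j}q_T^kq_{T'}^k.
\]
When the addresses differ, they point to disjoint blocks. Under these assumptions we therefore have
\begin{equation}\label{F-far}
\lambda_P(\mathcal F_{j,k,T}\cap\mathcal F_{j,k,T'})\le(1+2^{-j})\,q_T^kq_{T'}^k.
\end{equation}

\medskip
\emph{Step 2: use of the hypothesis.}
The set $\Lambda=\{(j,k)\mid k\ge1,\ q^k<\m_R(j)\}$ is r.e.\ in $R$, because $X_h(P)$ is a factor of $R$. Moreover $\sum_{(j,k)\in\Lambda}q^k\le1/(1-q)$.

Fix any sequences $\delta_i$, $i\ne h$. Conditioning on $I_{j,k}$ again, we see that the set of $\delta_h$ with $\delta_1\times\dots\times\delta_n\in\mathcal E_{j,k}$ has $\lambda_{X_h(P)}$-measure $q^k$. So $\sum_{(j,k)\in\Lambda}\one_{\mathcal E_{j,k}}$, as a function of $\delta_h$, is an $X_h(P)$-test that is lsc in $R$ and the other $\delta_i$. By hypothesis, each ensemble for $P$ lies in $\mathcal F_{j,k,X}$ for only finitely many $(j,k)\in\Lambda$.

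Let $k_j$ be the least $k$ with $(j,k)\in\Lambda$. Then
\begin{equation}\label{kj}
q^{k_j}\ge q\,\m_R(j),
\end{equation}
and $k_j=O(\log(j+2))$ by \eqref{poly}. Apply Lemma~\ref{cover} to the sets $\mathcal F_{j,k_j,X}$ to obtain $\mathcal C$. Fix a rational $\varepsilon>0$ with $\lambda_P(\mathcal C)\ge2\varepsilon$. Fix $j_0$ such that, for all $j\ge j_0$,
\begin{equation}\label{j0}
\lambda_P(\mathcal C\cap\mathcal F_{j,k_j,X})=0,\qquad 2^{-j}\le\varepsilon^2/2,\qquad k_j2^{-j}\le q/2.
\end{equation}

\medskip
\emph{Step 3: the second moment estimate.}
Call $(j,k,\tau)$ a \emph{candidate} if $j\ge j_0$, $k\ge1$, $q_\tau>2^{-s}$, and
\[
\lambda_P(\mathcal C\cap\mathcal F_{j,k,\tau})<\varepsilon q_\tau^k.
\]
The set of candidates is r.e.\ in $P$, since $\mathcal C\cap\mathcal F_{j,k,\tau}$ is uniformly effectively closed. Call a family of candidates \emph{separated} if $d_P(\tau,\tau')>2^{-j-2}$ for any two distinct members of the form $(j,k,\tau)$ and $(j,k,\tau')$. We claim that every separated family $\Gamma$ satisfies
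\begin{equation}\label{weight}
\sum_{(j,k,\tau)\in\Gamma}q_\tau^k\le2/\varepsilon^2.
\end{equation}

We may assume that $\Gamma$ is finite. Let $H=\sum_{(j,k,\tau)\in\Gamma}\one_{\mathcal F_{j,k,\tau}}$. By \eqref{F-measure}, its mean $M$ is the left-hand side of \eqref{weight}. Independence for different pairs $(j,k)$, together with \eqref{F-far} and \eqref{j0}, gives
\[
\Var H\le M+\frac{\varepsilon^2}{2}M^2.
\]
By the definition of a candidate,
\[
\int_{\mathcal C}(M-H)\,d\lambda_P\ge2\varepsilon M-\varepsilon M=\varepsilon M.
\]
The Cauchy--Schwarz inequality now gives $\varepsilon^2M^2\le\Var H$. Hence $M\le2/\varepsilon^2$, as claimed.

\medskip
\emph{Step 4: describing approximations of $X$.}
Given a name $\rho$ of $P$, enumerate the candidates without repetition and accept some of them as follows. When $(j,k,\tau)$ appears, compute $d_P(\tau,\tau')$ with error less than $2^{-j-3}$ for each previously accepted $(j,k,\tau')$. Accept $(j,k,\tau)$ if all computed values are at least $3\cdot2^{-j-3}$. The accepted family is separated. Also, for every candidate $(j,k,\tau)$ there is an accepted $(j,k,\tau')$ with $d_P(\tau,\tau')<2^{-j-1}$.

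Let $f^\rho(j,\tau)$ be the sum of $q_\tau^k$ over all $k$ such that $(j,k,\tau)$ is accepted. By \eqref{weight}, these functions satisfy the hypothesis of Lemma~\ref{universal}(i).

Fix $j\ge j_0$. By \eqref{F-close} and \eqref{j0}, the triple $(j,k_j,\tau_0)$ is a candidate for every $\tau_0$ close enough to $X$. Choose such a $\tau_0$ with $d_P(X,\tau_0)<2^{-j-1}$. For every $\rho$ there is then an accepted $(j,k_j,\tau)$ with $d_P(X,\tau)<2^{-j}$. Bernoulli's inequality, \eqref{j0}, and \eqref{kj} give
\[
f^\rho(j,\tau)\ge(q-2^{-j})^{k_j}\ge q^{k_j}\left(1-\frac{k_j2^{-j}}{q}\right)\ge\frac q2\,\m_R(j).
\]
Apply Lemma~\ref{universal}(i) with $v$ the indicator function of $\{j\}\times\{\tau\mid d_P(X,\tau)<2^{-j}\}$. We obtain $(q/2)\m_R(j)\le C\,W_P(X,j)$, with $C$ independent of $j$. The finitely many $j<j_0$ affect only the constant, since $W_P(X,j)>0$.
\end{proof}

\subsection{The proof of the ``if'' part of Theorem~\ref{closure}}

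A test for $X(P)$ cannot be pulled back directly through a noncomputable $X$. We pull it back through all simple variables at once, after showing that enough of them agree with $X$ on the observed letters.

\begin{proof}[Proof of the ``if'' part]
Let $X$ be $P$-trivial, and let $\alpha$ be an ensemble for $P$. Write $Q=X(P)$ and $W_j=W_P(X,j)$. By \eqref{poly}, $1/W_j=O(j^2)$ for $j\ge1$. Let $\nu_j$ be the probability distribution on $\{\tau\mid d_P(X,\tau)<2^{-j}\}$ given by $\nu_j(\tau)=\m_P(j,\tau)/W_j$.

We first show that there is $j_1$ such that
\begin{equation}\label{agree}
\nu_j\{\tau\mid\tau(\alpha(i))=X(\alpha(i))\text{ for all }i\le j\}\ge1/2\qquad(j\ge j_1).
\end{equation}
For $a\in\N$ put
\[
e(a)=\sum_{j\ge1}2^{j/2}\sum_{\substack{d_P(\tau,\tau')<2^{1-j}\\ \tau(a)\ne\tau'(a)}}\m_P(j,\tau)\,\m_P(j+1,\tau').
\]
This function is lsc in $P$, and $\sum_aP(a)e(a)\le\sum_j2^{j/2}2^{1-j}<\infty$. So $\gamma\mapsto\sum_ie(\gamma(i))/i^2$ is a $P$-test that is lsc in $P$. Lemma~\ref{informed} gives $e(\alpha(i))=O(i^2)$.

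Choose $\tau_1,\tau_2,\dots$ independently, with $\tau_j$ distributed according to $\nu_j$. We always have $d_P(\tau_j,\tau_{j+1})<2^{1-j}$, and hence
\[
\Pr[\tau_j(a)\ne\tau_{j+1}(a)]\le\frac{2^{-j/2}e(a)}{W_jW_{j+1}}=O\bigl(j^42^{-j/2}e(a)\bigr).
\]
If $P(a)>0$, then $\tau_l(a)=X(a)$ as soon as $2^{-l}\le P(a)$. Since every letter of $\alpha$ has positive probability, a union bound gives
\[
\Pr[\tau_j(\alpha(i))\ne X(\alpha(i))\text{ for some }i\le j]=O\Bigl(j^3\sum_{l\ge j}l^42^{-l/2}\Bigr).
\]
This tends to $0$, which proves \eqref{agree}.

Now let $t$ be an lsc $Q$-test, with $w$ as in \eqref{decomp}. Fix a computable injection $\langle y,l\rangle$ from $\N^*\times\N$ to $\N$ such that $\langle y,l\rangle\ge\abs y+l$. Put $f(\langle y,l\rangle)=w(y)Q(y)$ if
\begin{equation}\label{scale}
2^{-l}<Q(y)<2^{2-l},
\end{equation}
and let $f$ vanish at all other arguments. If $Q(y)>0$, then one or two values of $l$ satisfy \eqref{scale}. Thus $f$ is summable, and it is lsc in $Q$. By Lemma~\ref{universal}(ii) and $P$-triviality, there is $C>0$ with $f(j)\le CW_j$ for all $j$.

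Define
\[
u(\gamma)=\sum2^l\,\m_P(\langle y,l\rangle,\tau),
\]
where the sum is over all $(y,l,\tau)$ such that $y$ is a prefix of $\tau(\gamma)$ and $\tau(P)(y)<2^{3-l}$. The function $u$ is lsc in $P$. The event that $y$ is a prefix of $\tau(\gamma)$ has probability $\tau(P)(y)$, so $\int u\,d\lambda_P\le8$. By Lemma~\ref{informed}, $u(\alpha)<\infty$.

Let $L\ge j_1$ and $y=\rest{X(\alpha)}{L}$. Since $Q(y)\ge P(\rest\alpha L)>0$, we can choose $l$ satisfying \eqref{scale}. Put $j=\langle y,l\rangle\ge L+l$. Every $\tau$ with $d_P(X,\tau)<2^{-j}$ satisfies
\[
\tau(P)(y)\le Q(y)+L2^{-j}<2^{2-l}+2^{-l}<2^{3-l}.
\]
By \eqref{agree}, the terms of $u(\alpha)$ with this $y$ and $l$ add up to at least
\[
\frac{2^lW_j}{2}\ge\frac{2^lw(y)Q(y)}{2C}\ge\frac{w(y)}{2C}.
\]
Summing over $L$, we get $\sum_{L\ge j_1}w(\rest{X(\alpha)}{L})\le2Cu(\alpha)<\infty$. Hence $t(X(\alpha))<\infty$, and $X(\alpha)$ is an ensemble for $Q$.
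\end{proof}

\subsection{\texorpdfstring{$P$}{P}-triviality on computable discrete probability spaces}

\begin{theorem}\label{computable-case}
Let $P\in\PS$ be computable. A random variable $X$ is $P$-trivial if and only if some $K$-trivial set computes $X$ on $\supp P$.
\end{theorem}

\begin{proof}
Suppose that a $K$-trivial set $A$ computes $X$ on $\supp P$. Then $A$ computes a sequence of simple variables $\tau_j$ with $d_P(X,\tau_j)<2^{-j}$, and so it computes $X(P)$. Lemma~\ref{universal} and Theorem~\ref{Nies} give
\[
\m_{X(P)}(j)=O(\m^A(j))=O(\m^A(j,\tau_j))=O(\m(j,\tau_j))=O(W_P(X,j)).
\]

Conversely, let $X$ be $P$-trivial. There is nothing to prove if $\supp P$ is finite. Otherwise let $a_1,a_2,\dots$ be a computable enumeration of $\supp P$ without repetition, and put $g(i)=X(a_i)$. Choose a strictly increasing computable function $j(L)$ with $2^{-j(L)}\le P(a_i)$ for all $i\le L$. For a string $\sigma$ of length $L$ put
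\[
f(\sigma)=\sum_{\tau\colon\tau(a_1)\dots\tau(a_L)=\sigma}\m_P(j(L),\tau).
\]
This function is lsc and summable, so $f=O(\m)$. Every $\tau$ with $d_P(X,\tau)<2^{-j(L)}$ agrees with $X$ on $a_1,\dots,a_L$. Therefore
\[
\m(L)=O\bigl(\m_{X(P)}(j(L))\bigr)=O\bigl(W_P(X,j(L))\bigr)=O(f(\rest gL))=O(\m(\rest gL)).
\]
Thus $K(\rest gL)\le K(L)+O(1)$. Code the graph of $g$ as a set $A$, in such a way that the code of $(i,b)$ is at least $i$. Then $\rest AL$ is uniformly computable from $\rest gL$. So $A$ is $K$-trivial, and it computes $X$ on $\supp P$.
\end{proof}

For example, let $P$ be computable with full support, and let $A$ be an event. By Theorem~\ref{Nies}, $K$-triviality is closed downward under Turing reducibility. Hence the indicator function of $A$ sends all ensembles to ensembles exactly when $A$ is $K$-trivial.

On a noncomputable space, $P$-triviality need not restrict the Turing degree at all.

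\begin{proposition}\label{example}
There is $P\in\PS$ of full support such that every Turing degree contains a $\{0,1\}$-valued $P$-trivial random variable.
\end{proposition}

\begin{proof}
Choose natural numbers $r_1<r_2<\cdots$ with $\sum_{j\ge r_i}\m(j)\le4^{-i}$. Put $P(2i)=P(2i+1)=2^{-r_i-3}$ for $i\ge1$, and divide the remaining mass equally between $0$ and $1$. For $A\subset\N$, let $X_A$ be the indicator function of $\{2i\mid i\in A\}\cup\{2i+1\mid i\notin A\}$. It has the degree of $A$. Its distribution is the fair coin, so $\m_{X_A(P)}=O(\m)$.

Let $i(j)$ be the number of $i\ge1$ with $r_i\le j$. Let $\tau_{A,j}$ equal $X_A$ on $\{0,\dots,2i(j)+1\}$ and $0$ elsewhere. Then $d_P(X_A,\tau_{A,j})<2^{-j}$. Put $f(j,\tau)=\m(j)$ if $\tau=\tau_{A,j}$ for some $A$, and $f(j,\tau)=0$ otherwise. The numbers $r_i$ can be read off from $P$, so $f$ is lsc in $P$. Its sum is
\[
\sum_j2^{i(j)+1}\m(j)\le2+\sum_{i\ge1}2^{i+1}4^{-i}<\infty.
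\]
By Lemma~\ref{universal}(ii), $\m(j)=O(\m_P(j,\tau_{A,j}))$. Hence every $X_A$ is $P$-trivial.
\end{proof}

\section{Van Lambalgen's Theorem on arbitrary discrete probability spaces}\label{sec-vL}

In the language of Definition~\ref{def-chain}, Theorems~53 and~54 of \cite{T19} say that independent tuples and chains coincide, relative to any oracle, when $P_1,\dots,P_{n-1}$ are computable. We now compare the two notions without this assumption.

\subsection{A symmetric form of van Lambalgen's Theorem}

\begin{theorem}\label{symmetric}
Let $P_1,P_2\in\PS$, let $\alpha_1,\alpha_2\in\N^\infty$, and let $\beta$ be an oracle. The following are equivalent.
\begin{enumerate}
\item $\alpha_1\times\alpha_2$ is $P_1\times P_2$-random relative to $\beta$.
\item $\alpha_1$ is $P_1$-random relative to $\alpha_2,\beta$, and $\alpha_2$ is $P_2$-random relative to $\alpha_1,\beta$.
\item $\alpha_1$ is $P_1$-random relative to $\alpha_2,\beta$, and $\alpha_2$ is $P_2$-random relative to $P_1,\beta$.
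\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By symmetry it suffices to prove the claim about $\alpha_1$. Let $t(\gamma_1,\gamma_2)$ be lsc in $\beta$, with $\int t(\gamma_1,\alpha_2)\,d\lambda_{P_1}(\gamma_1)<1$. Let $t_s$ be its step approximations, and put
\[
u(\gamma_1\times\gamma_2)=\sup\Bigl\{t_s(\gamma_1,\gamma_2)\Bigm|\int t_s(\delta,\gamma_2)\,d\lambda_{P_1}(\delta)<1\Bigr\},
\]
with $\sup\emptyset=0$. This function is lsc in $P_1\times P_2,\beta$. For every $\gamma_2$, its integral over $\gamma_1$ is at most $1$ by monotone convergence. So $u$ is a $P_1\times P_2$-test. Lemma~\ref{informed} gives $t(\alpha_1,\alpha_2)=u(\alpha_1\times\alpha_2)<\infty$.

(ii)$\Rightarrow$(iii). By Lemma~\ref{informed}, $\alpha_1$ computes $P_1$.

(iii)$\Rightarrow$(i). Let $t$ be a $P_1\times P_2$-test that is lsc in $\beta$. The function $\gamma_2\mapsto\int t(\gamma_1\times\gamma_2)\,d\lambda_{P_1}(\gamma_1)$ is a $P_2$-test that is lsc in $P_1,\beta$, so it is finite at $\alpha_2$. Hence $\gamma_1\mapsto t(\gamma_1\times\alpha_2)$ is a $P_1$-test. It is lsc in $\alpha_2,\beta$, and so it is finite at $\alpha_1$.
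\end{proof}

\begin{corollary}\label{n-symmetric}
Let $P_1,\dots,P_n\in\PS$, and let $\beta$ be an oracle. A tuple $(\alpha_1,\dots,\alpha_n)$ is independent relative to $\beta$ if and only if each $\alpha_k$ is $P_k$-random relative to $\beta$ together with all the other $\alpha_i$. In particular, every independent tuple relative to $\beta$ is a chain relative to $\beta$.
\end{corollary}

\begin{proof}
For the forward direction, apply Theorem~\ref{symmetric} to $\alpha_k$ and the product of the other sequences. For the converse, we show by downward induction on $k$ that $\alpha_k\times\dots\times\alpha_n$ is $P_k\times\dots\times P_n$-random relative to $\alpha_1,\dots,\alpha_{k-1},\beta$. The case $k=n$ is assumed. The induction step is the implication (ii)$\Rightarrow$(i) of Theorem~\ref{symmetric} for this oracle.
\end{proof}

\subsection{The exact range of the one-sided form}

It remains to decide when every chain is independent. If $P_n$ is degenerate, its only ensemble is a constant sequence, and the last coordinate can be deleted. So we may assume that $P_n$ is nondegenerate. For an oracle $\beta$ put $\m^\beta_P(x)=\int\m^{\gamma,\beta}(x)\,d\lambda_P(\gamma)$.

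\begin{theorem}\label{one-sided}
Let $n\ge2$, let $P_1,\dots,P_n\in\PS$ with $P_n$ nondegenerate, and put $R=P_1\times\dots\times P_n$. For every oracle $\beta$, the following are equivalent.
\begin{enumerate}
\item Every chain for $(P_1,\dots,P_n)$ relative to $\beta$ is independent relative to $\beta$.
\item Every sequence that is $P_n$-random relative to $\beta$ is $P_n$-random relative to $R,\beta$.
\item $\m^\beta_R=O(\m^\beta_{P_n})$.
\end{enumerate}
\end{theorem}

The equivalence of (ii) and (iii) is the counterpart, for probability spaces as oracles, of the theorem of \cite{KMS12}. We need a lemma, which uses the expression for a randomness test due to G\'acs~\cite{G80}.

\begin{lemma}\label{transfer}
Let $S$ be a factor of $R$, and suppose that $\m_R=O(\m_S)$. Then every ensemble for $S$ is $S$-random relative to $R$.
\end{lemma}

\begin{proof}
Let $\alpha$ be an ensemble for $S$, and let $t$ be an $S$-test that is lsc in $R$. From a name $\rho$ of $R$, compute a function $w^\rho$ for $t$ as in \eqref{decomp}. Put $f^\rho(\sigma)=w^\rho(\sigma)S(\sigma)$. The sum of $f^\rho$ is $\int t\,d\lambda_S$ for every $\rho$.

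Let $v(\sigma)=1/S(\sigma)$ for the prefixes $\sigma$ of $\alpha$, and $v(\sigma)=0$ otherwise. Then $\sum_\sigma v(\sigma)f^\rho(\sigma)=t(\alpha)$ for every $\rho$. By Lemma~\ref{universal}(i) and the hypothesis,
\[
t(\alpha)\le C\sum_L\frac{\m_R(\rest\alpha L)}{S(\rest\alpha L)}\le C'\sum_L\frac{\m_S(\rest\alpha L)}{S(\rest\alpha L)}.
\]
The last sum is the value at $\alpha$ of $\sum_{\sigma\colon S(\sigma)>0}\one_{[\sigma]}\,\m_S(\sigma)/S(\sigma)$. This is an $S$-test that is lsc in $S$, so the value is finite by Lemma~\ref{informed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{one-sided}]
The proofs of Lemmas~\ref{universal}, \ref{cover}, and~\ref{transfer} and of Theorem~\ref{key} remain valid when all algorithms and tests are given $\beta$ and each $\m_S$ is replaced by $\m_S^\beta$. We therefore omit $\beta$ from the notation.

(i)$\Rightarrow$(ii). Let $\alpha_n$ be $P_n$-random. Choose $\alpha_{n-1},\dots,\alpha_1$ in turn so as to obtain a chain. By (i) and Lemma~\ref{informed}, $\alpha_1\times\dots\times\alpha_n$ is $R$-random relative to $R$. A $P_n$-test applied to the last coordinate is an $R$-test. So $\alpha_n$ is $P_n$-random relative to $R$.

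(ii)$\Rightarrow$(iii). Apply Theorem~\ref{key} to the space $P_n$, with the identity map as the only random variable. We get $\m_R(j)=O(\sum_\tau\m_{P_n}(j,\tau))$. As a function of $j$, the sum is lsc in $P_n$ and summable. By Lemma~\ref{universal}(ii) it is $O(\m_{P_n}(j))$.

(iii)$\Rightarrow$(i). Let $(\alpha_1,\dots,\alpha_n)$ be a chain, and put $R_k=P_k\times\dots\times P_n$. Since $P_n$ is a factor of $R_k$, Lemma~\ref{universal}(ii) gives $\m_{P_n}=O(\m_{R_k})$. Thus $\m_R=O(\m_{R_k})$ for every $k$.

We show by downward induction that $\alpha_k\times\dots\times\alpha_n$ is $R_k$-random. This holds for $k=n$. If it holds for $k+1$, then Lemma~\ref{transfer} shows that $\alpha_{k+1}\times\dots\times\alpha_n$ is $R_{k+1}$-random relative to $R$, and hence relative to $P_k$. The implication (iii)$\Rightarrow$(i) of Theorem~\ref{symmetric} gives the claim for $k$.
\end{proof}

To make the criterion concrete, we use two results of computability theory. The first is Miller's theorem on continuous degrees, applied to $P$ as a point of $[0,1]^\N$.

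\begin{theorem}[Miller~\cite{Mi04}]\label{Miller}
Let $P\in\PS$, and let $\mathcal I(P)$ be the class of sets computable from every name of $P$. Either some member of $\mathcal I(P)$ computes $P$, or $\mathcal I(P)$ is a Scott set.
\end{theorem}

A Scott set meets every nonempty effectively closed subset of $\{0,1\}^\infty$. So in the second case $\mathcal I(P)$ contains a Martin-L\"of random set.

\begin{theorem}[Posner and Robinson~\cite{PR81}; see also \cite{JS84}]\label{PR}
For every noncomputable set $A$ there is a set $B$ such that $A\oplus B$ computes the Turing jump $B'$.
\end{theorem}

Call $(P_1,P_2)$ a \emph{van Lambalgen pair} if the chains for $(P_1,P_2)$ are exactly the independent pairs for $(P_1,P_2)$.

\begin{corollary}\label{cor-pairs}
Let $P_1\in\PS$.
\begin{enumerate}
\item Let $P_2$ be computable and nondegenerate. Then $(P_1,P_2)$ is a van Lambalgen pair if and only if some $K$-trivial set computes $P_1$.
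\item $(P_1,P_2)$ is a van Lambalgen pair for every $P_2\in\PS$ if and only if $P_1$ is computable. If $P_1$ is noncomputable, the property fails for some $P_2$ with support $\{0,1\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $R=P_1\times P_2$. By Corollary~\ref{n-symmetric} and Theorem~\ref{one-sided}, a pair with $P_2$ nondegenerate is a van Lambalgen pair exactly when $\m_R=O(\m_{P_2})$.

(i) Since $P_2$ is computable, the condition says that $\m_R=O(\m)$. If a $K$-trivial set $A$ computes $P_1$, then $\m_R=O(\m^A)=O(\m)$.

Conversely, suppose that $\m_R=O(\m)$. For each $A\in\mathcal I(P_1)$, Lemma~\ref{universal}(iii) gives $\m^A=O(\m_R)=O(\m)$. Thus all members of $\mathcal I(P_1)$ are $K$-trivial, and none is Martin-L\"of random. By Theorem~\ref{Miller}, one of them computes $P_1$.

(ii) Sufficiency is \cite[Theorem~53]{T19}, and it also follows from Theorem~\ref{symmetric}. Suppose that $P_1$ is noncomputable. In both cases of Theorem~\ref{Miller} there is a noncomputable $A\in\mathcal I(P_1)$. Take $B$ as in Theorem~\ref{PR}, and put
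\[
P_2(1)=\frac14+\sum_{i\in B}4^{-i-1},\qquad P_2(0)=1-P_2(1).
\]
Then $B$ computes $P_2$, and every name of $P_2$ computes $B$. Hence every name of $R$ computes $B'$.

If $\m_R=O(\m_{P_2})$, then Lemma~\ref{universal}(iii) gives $\m^{B'}=O(\m^B)$, that is, $K^B\le K^{B'}+O(1)$. But $B'$ computes a set $Z$ that is Martin-L\"of random relative to $B$, for example the halting probability relative to $B$. For this set $K^B(\rest ZL)\ge L-O(1)$, while $K^{B'}(\rest ZL)=O(\log(L+2))$. This is a contradiction.
\end{proof}

\section{Equivalence between the three independence notions on arbitrary discrete probability spaces}\label{sec-main}

We can now answer the question of the introduction.

\begin{theorem}[Main theorem]\label{main}
Let $P\in\PS$, and let $X_1,\dots,X_n$ be arbitrary random variables. Put $X=X_1\times\dots\times X_n$ and $Q_k=X_k(P)$. Below, independent tuples and chains are taken for $(Q_1,\dots,Q_n)$.

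\smallskip
\noindent\textup{(a)} The following are equivalent.
\begin{enumerate}
\item $X_1,\dots,X_n$ are independent on $P$.
\item For some ensemble $\alpha$ for $P$, the tuple $(X_1(\alpha),\dots,X_n(\alpha))$ is independent.
\item For some ensemble $\alpha$ for $P$, the tuple $(X_1(\alpha),\dots,X_n(\alpha))$ is a chain.
\end{enumerate}

\noindent\textup{(b)} The following are equivalent.
\begin{enumerate}
\item $X_1,\dots,X_n$ are independent on $P$, and $X$ is $P$-trivial.
\item For every ensemble $\alpha$ for $P$, the tuple $(X_1(\alpha),\dots,X_n(\alpha))$ is independent.
\item For every ensemble $\alpha$ for $P$, the tuple $(X_1(\alpha),\dots,X_n(\alpha))$ is a chain.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor-pairs}, a chain need not be independent. For part~(a) we only need that it has the frequencies of an independent tuple.

\begin{lemma}\label{frequency}
\leavevmode
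\begin{enumerate}
\item If $\alpha$ is an ensemble for $P$ and $A\subset\N$ is arbitrary, then $\{i\mid\alpha(i)\in A\}$ has density $P(A)$.
\item If $(\alpha_1,\dots,\alpha_n)$ is a chain for $(Q_1,\dots,Q_n)$, then each $(b_1,\dots,b_n)$ has limiting frequency $Q_1(b_1)\cdots Q_n(b_n)$ in $\alpha_1\times\dots\times\alpha_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The law of large numbers, applied to finite subsets of $A$, shows that the lower density is at least $P(A)$. The same argument for $\N\setminus A$ shows that the upper density is at most $P(A)$.

(ii) Let $D_k$ be the set of positions $i$ with $\alpha_l(i)=b_l$ for all $l\ge k$, so that $D_{n+1}$ contains all positions. We show by downward induction that $D_k$ has density $\prod_{l\ge k}Q_l(b_l)$. If $D_{k+1}$ is finite, both sides are $0$.

Otherwise, let $\pi$ be the map that selects the subsequence along $D_{k+1}$. It preserves $\lambda_{Q_k}$ and is computable from $\alpha_{k+1},\dots,\alpha_n$. So for each lsc $Q_k$-test $t$, the function $t\circ\pi$ is a $Q_k$-test that is lsc in these sequences. Hence $\pi(\alpha_k)$ is an ensemble for $Q_k$. By the law of large numbers, $D_k$ has relative density $Q_k(b_k)$ in $D_{k+1}$.
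\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Note that $X(\alpha)=X_1(\alpha)\times\dots\times X_n(\alpha)$. Put $R=Q_1\times\dots\times Q_n$. In both parts, (ii)$\Rightarrow$(iii) follows from Corollary~\ref{n-symmetric}.

(a) Assume (i). The map $\alpha\mapsto X(\alpha)$ carries $\lambda_P$ to $\lambda_R$. Hence, for $\lambda_P$-almost every $\alpha$, the sequence $\alpha$ is an ensemble for $P$ and $X(\alpha)$ is an ensemble for $R$. This gives (ii).

Assume (iii), and fix a tuple $b=(b_1,\dots,b_n)$. Its limiting frequency in $X(\alpha)$ is $P(X=b)$ by Lemma~\ref{frequency}(i), and it is $R(b)$ by Lemma~\ref{frequency}(ii). So $X(P)=R$, which is (i).

(b) The implication (i)$\Rightarrow$(ii) follows from Theorem~\ref{closure}.

Assume (iii). Since ensembles for $P$ exist, part~(a) shows that the variables are independent. Thus $X(P)=R$. If all $Q_k$ are degenerate, then $X$ is constant on $\supp P$, and it is $P$-trivial by Proposition~\ref{rec-trivial}. Otherwise let $h$ be the least index such that $Q_h$ is nondegenerate. We check the hypothesis of Theorem~\ref{key}.

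Let $\alpha$ be an ensemble for $P$, and let $\beta$ be the list $X_{h+1}(\alpha),\dots,X_n(\alpha)$. By (iii) and Lemma~\ref{informed}, $X_h(\alpha)$ is $Q_h$-random relative to $Q_h,\beta$. For $i<h$, the space $Q_i$ is degenerate and $X_i(\alpha)$ is constant, so both are computable. For $i>h$, the sequence $X_i(\alpha)$ is an ensemble for $Q_i$, so it computes $Q_i$ by Lemma~\ref{informed}. It follows that every function lsc in $R$ and the sequences $X_i(\alpha)$, $i\ne h$, is lsc in $Q_h,\beta$. Hence $X_h(\alpha)$ is $Q_h$-random relative to $R$ together with these sequences.

Theorem~\ref{key} now gives $\m_{X(P)}(j)=O(W_P(X,j))$. So $X$ is $P$-trivial.
\end{proof}

\begin{corollary}\label{cor-rec}
Let $P$ be any discrete probability space, computable or not, and let $X_1,\dots,X_n$ be recursive on $\supp P$. Then all six conditions of Theorem~\ref{main} are equivalent. In particular, Theorems~60 and~62 of \cite{T19} hold without their computability assumptions on the probability spaces.
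\end{corollary}

\begin{proof}
By Proposition~\ref{rec-trivial}, $X$ is $P$-trivial, so (a)(i) and (b)(i) coincide. The statements in \cite{T19} omit the clause $k=n$ from the definition of a chain. That clause says that $X_n(\alpha)$ is an ensemble, which holds here by Proposition~\ref{rec-trivial} and Theorem~\ref{closure}.
\end{proof}

Taking indicator functions gives the same conclusion for recursive events. Finally, Theorems~\ref{computable-case} and~\ref{main} give the exact range of the equivalence on computable spaces.

\begin{corollary}
Let $P$ be computable, and let $X_1,\dots,X_n$ be independent on $P$. Each of the conditions \textup{(b)(ii)} and \textup{(b)(iii)} of Theorem~\ref{main} holds if and only if some $K$-trivial set computes all of $X_1,\dots,X_n$ on $\supp P$.\qed
\end{corollary}

\section{Concluding remarks}\label{sec-concl}

The effectivity assumptions of \cite{T19} play different roles. Computability of the probability space is unnecessary for the equivalence of the three notions of independence. Recursiveness of the random variables matters only for the statements about all ensembles, where its exact replacement is $P$-triviality. For individual pairs of sequences, computability of $P_1$ is the weakest assumption on $P_1$ alone under which the one-sided form of van Lambalgen's Theorem holds for every $P_2$.

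Our arguments use the discreteness of the sample space. It makes the sets $\mathcal F_{j,k,X}$ open for every random variable $X$, and it ensures that each letter of an ensemble has positive probability. We have not treated uncountable sample spaces.

\end{document}
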